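# How many parameters does a parametric integral probability metric need?

Claude

*Autonomous unpublished manuscript*

## Abstract

The sigmoid integral probability metric (IPM) measures the fairness of an $m$-dimensional representation with a single neuron, which has $m+1$ parameters. A power of this IPM bounds the unfairness of every smooth prediction model built on the representation. We ask whether a smaller discriminator can give such a guarantee, and whether a larger one can give a better power. We determine the best possible power for every number of parameters and every integer order of smoothness of the discriminators. The result covers all bounded classes definable in an o-minimal structure, including networks of any fixed architecture with the usual activations and bounded output. For Lipschitz prediction models and smooth discriminators, the best power is $0$ with at most $m$ parameters and $2/(m+1)$ with any larger number. Thus the sigmoid IPM has the fewest parameters that permit a power guarantee, and it already attains the best power. With exactly $m$ parameters and smoothness of order $k$, the best power is $2/(m+1+2k)$.

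## 1. Introduction

In learning fair representation (LFR), an encoder is trained until a class $\mathcal V$ of discriminators can hardly distinguish the encoded distributions $\mathbb P_0,\mathbb P_1$ of two sensitive groups. The prediction model is chosen afterwards. The class $\mathcal V$ must therefore vouch for functions that it does not contain.

Kim et al. (2022) showed that a very small class can do this. For representations in $\mathbb R^m$, they use
$$\mathcal V_{sig}=\{\sigma(\theta^\top z+\mu):\theta\in\mathbb R^m,\ \mu\in\mathbb R\},$$
where $\sigma$ is the sigmoid. Their Theorem 4.2 bounds the demographic parity (DP) gap of every function in a Barron class by a power of the resulting IPM. They motivate the class by its small size, and they suggest looking for other parametric classes with similar properties.

This raises the question of how small such a class can be, and what is lost by keeping it small. The competitors are varied. A discriminator might be a huge pretrained network with a few adjustable weights, or a deep network with millions of them. Its weights may be unbounded, so even smooth discriminators can have discontinuous limits. We give one formula for the best guarantee that any of these can offer.

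Section 2 reviews related works and Section 3 sets up the problem. The results are stated in Section 4, and Section 5 concludes. All proofs are in Appendix A.

Our contributions are the following.

- We find the optimal exponent of the fairness guarantee as a function of the number of parameters and of the smoothness of the discriminators, prediction models and encoded densities.
- We show that smooth discriminators need $m+1$ parameters. With fewer, every power guarantee fails for one fixed infinitely differentiable prediction model.
- We show that no fixed architecture improves on the exponent of the sigmoid IPM. For Lipschitz prediction models, every fixed architecture with a Lipschitz constraint has a strictly worse exponent.

## 2. Related works

**Guarantees for particular discriminators.** Zhang et al. (2018) relate the discriminative power of a class to its linear span and note that single neurons suffice. The closest quantitative work is Gerber et al. (2023). For densities in a ball of the Sobolev space $H^\beta$, they bound total variation by the half-space distance to the power $2\beta/(2\beta+m+1)$, and they show that this power is sharp for that distance. For the max-sliced Wasserstein distance, whose class is nonparametric, Bobkov and Götze (2024) obtain the power $2/(m+2)$ against the 1-Wasserstein distance. Niles-Weed and Shkrob (2026) prove that it is optimal.

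These sharpness results each concern a specified distance, whereas ours hold for all tame classes. Our matching positive result is essentially known: it is the dual form of the Sobolev embedding of Mao et al. (2024), combined with interpolation.

**Sources of the method.** Dimension counting is a standard route to instability in inverse problems (Koch et al., 2021). Siegel and Xu (2024) bound the widths of dictionaries that are assumed to be smoothly parametrized. We make no such assumption. Instead we use the Yomdin–Gromov lemma, extended to o-minimal structures by Pila and Wilkie (2006), in the cellular form of Binyamini and Novikov (2021).

When there are exactly $m$ parameters, counting dimensions is inconclusive. We then count degrees of freedom per unit volume, in the spirit of Landau (1967). The case of more than $m$ parameters is the easiest, and it adapts the random constructions of discrepancy theory (Beck and Chen, 1987).

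## 3. Parametric IPMs and their fairness guarantees

### 3.1 Notations and preliminaries

**Notations.** Let $I=(0,1)$, and let $\mathcal Z=I^m$ be the representation space. For encoded distributions $\mathbb P_0,\mathbb P_1$ on $\mathcal Z$, write
$$DP(f)=\Big|\int f\,d(\mathbb P_0-\mathbb P_1)\Big|,\qquad d_{\mathcal V}(\mathbb P_0,\mathbb P_1)=\sup_{v\in\mathcal V}DP(v).$$
We fix a probability density $\chi\in C_c^\infty(\mathcal Z)$ throughout.

**Prediction models and distributions.** For $s>0$, let $\mathcal F_s$ be the unit ball of the Hölder space of order $s$ on $\mathcal Z$, where order one means Lipschitz. Let $\mathcal F_0$ consist of all Borel functions bounded by one. It contains all binary classifiers, for which $DP$ is the usual DP gap.

Let $\mathcal P_0$ be the set of all probability measures on $\mathcal Z$. For $\beta>0$, let $\mathcal P_\beta$ consist of those whose density, extended by zero, has $H^\beta(\mathbb R^m)$ norm at most $B$. Here $B>\|\chi\|_{H^\beta}$ is fixed.

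**The exponent of a class.** Fix $s,\beta\ge0$ with $s+\beta>0$. The best guarantee that $\mathcal V$ provides is
$$\rho_{\mathcal V}(\epsilon)=\sup\{DP(f): f\in\mathcal F_s,\ \mathbb P_0,\mathbb P_1\in\mathcal P_\beta,\ d_{\mathcal V}(\mathbb P_0,\mathbb P_1)\le\epsilon\}.$$
Its exponent is
$$\alpha(\mathcal V)=\sup\{\alpha\ge0:\rho_{\mathcal V}(\epsilon)=O(\epsilon^\alpha)\text{ as }\epsilon\downarrow0\}.$$

### 3.2 Tame classes of discriminators

Counting parameters requires some restriction, since a space-filling curve turns $m+1$ parameters into one. We fix an o-minimal expansion of the real field and use "definable" with respect to it. We use cell decomposition, definable choice, and the monotonicity theorem with uniform finiteness, all as in van den Dries (1998).

**Definition 3.1.** A class $\mathcal V=\{v_\theta:\theta\in\Theta\}$ is *tame with $p$ parameters* if $\Theta$ is a definable set of dimension $p$ and $(\theta,z)\mapsto v_\theta(z)$ is a definable map from $\Theta\times\mathcal Z$ to $[-1,1]$.

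Every tame class has *order* $0$. For an integer $k\ge1$, it has *order* $k$ if each $v_\theta$ is $C^{k-1}$ with locally Lipschitz derivatives of order $k-1$. It has *order* $\infty$ if each $v_\theta$ is $C^\infty$. A finite order is *uniform* if, on each compact subset of $\mathcal Z$, the derivatives and Lipschitz constants involved are bounded independently of $\theta$.

The real field with exponentiation is o-minimal (Wilkie, 1996). Hence every fixed architecture built from arithmetic operations, sigmoid, tanh, softplus, softmax and (Leaky)ReLU, with output in $[-1,1]$, is tame. See Kratsios et al. (2026) for more examples. Frozen weights do not count towards $p$. We assume neither that $\Theta$ is bounded nor that $v_\theta$ is continuous in $\theta$.

The class $\mathcal V_{sig}$ has $m+1$ parameters and order $\infty$. For finite $k$ we also use
$$\mathcal V_k=\{(2\sqrt m+1)^{-k}(\omega^\top z-b)_+^k:\ \|\omega\|_2=1,\ |b|\le\sqrt m+1\},$$
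where $t_+^0=\mathbb I(t>0)$. This class is tame, with $m$ parameters and uniform order $k$.

## 4. Theoretical studies of tame IPMs

Define
$$\gamma^*(p,k)=\begin{cases}\infty,&p<m,\\[2pt] \frac{m+1}2+k,&p=m,\\[2pt] \frac{m+1}2,&p>m.\end{cases}$$

**Theorem 4.1.** *Let $p\in\{0,1,\dots\}$ and $k\in\{0,1,\dots,\infty\}$. Among tame classes of order $k$ with at most $p$ parameters,*
$$\max_{\mathcal V}\ \alpha(\mathcal V)=\min\Big\{1,\ \frac{s+\beta}{\gamma^*(p,k)+\beta}\Big\},$$
*where the right side is $0$ if $\gamma^*(p,k)=\infty$. The maximum is attained by $\mathcal V_{sig}$ when $p>m$, and by $\mathcal V_k$ when $p=m$ and $k<\infty$.*

The next two subsections state the two halves of this theorem in more precise forms.

### 4.1 DP-fairness that no tame class can guarantee

**Theorem 4.2.** *Let $\mathcal V$ be tame with $p$ parameters and order $k$, and let $0<\gamma<\infty$. Suppose that either*

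*(a) $\gamma\le\gamma^*(p,k)$, or*

*(b) the order $k$ is finite and uniform, and $\gamma\le\frac{m+1}2+k$.*

*Then there is $c>0$ such that, for all sufficiently small $\epsilon>0$,*
$$\rho_{\mathcal V}(\epsilon)\ge c\max\Big\{\epsilon,\ \frac{\epsilon^{(s+\beta)/(\gamma+\beta)}}{\log(1/\epsilon)}\Big\}.$$

Here is the idea of the proof. Perturbations of a density at frequency $n$ have about $n^m$ degrees of freedom. We show that a tame class with $p\le m$ parameters observes only $O(n^p)$ of them, up to an error smaller than any prescribed power of $1/n$. This settles $p<m$.

When $p=m$, the number observed by a region of a suitably reparametrized $\Theta$ is at most a constant times its volume times $n^m$. The derivatives of the discriminators can blow up only near a set of volume zero. We hide the perturbation from a small neighborhood of that set at the cost of a small fraction of the degrees of freedom. The remaining discriminators are uniformly regular, so they respond weakly to a random perturbation.

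### 4.2 Classes attaining the optimal exponent

**Proposition 4.3.** *We have $d_{\mathcal V_{sig}}=d_{\mathcal V_0}$. For finite $k$, $\gamma=\frac{m+1}2+k$ and $0<\epsilon<1/2$,*
$$\rho_{\mathcal V_k}(\epsilon)\le C\begin{cases}\epsilon^{(s+\beta)/(\gamma+\beta)},&s<\gamma,\\ \epsilon\log(1/\epsilon),&s=\gamma,\\ \epsilon,&s>\gamma.\end{cases}$$

Table 1 displays the case $s=1$, $\beta=0$, which compares an IPM with the 1-Wasserstein distance.

**Table 1.** Best exponent for Lipschitz prediction models.

| Discriminators | $p<m$ | $p=m$ | $p>m$ |
|---|---|---|---|
| Arbitrary | $0$ | $2/(m+1)$ | $2/(m+1)$ |
| Each locally Lipschitz | $0$ | $2/(m+3)$ | $2/(m+1)$ |
| Each $C^\infty$ | $0$ | $0$ | $2/(m+1)$ |
| A common Lipschitz constant | $0$ | $2/(m+3)$ | $2/(m+3)$ |

The last row applies to Lipschitz-constrained critics of any fixed size. Such critics are designed to imitate the Wasserstein distance, yet they control it with a worse exponent than one unconstrained sigmoid.

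For $s=0$, Theorem 4.1 shows that the exponent $2\beta/(2\beta+m+1)$ of Gerber et al. (2023) cannot be improved by replacing half-spaces with any tame class.

### 4.3 Failure for a single prediction model

When the exponent is zero, the failure does not require varying the prediction model or using rough distributions.

**Theorem 4.4.** *Let $\mathcal V$ be tame with fewer than $m$ parameters, or with $m$ parameters and order $\infty$. There exist $f\in C_c^\infty(\mathcal Z)$ and pairs $\mathbb P_0^j,\mathbb P_1^j$, whose densities converge to $\chi$ together with all derivatives, such that for every $\alpha>0$,*
$$\frac{d_{\mathcal V}(\mathbb P_0^j,\mathbb P_1^j)^\alpha}{\big|\int f\,d(\mathbb P_0^j-\mathbb P_1^j)\big|}\to0
\qquad\text{and}\qquad
\frac{d_{\mathcal V}(\mathbb P_0^j,\mathbb P_1^j)^\alpha}{d_{\mathcal V_{sig}}(\mathbb P_0^j,\mathbb P_1^j)}\to0 .$$

A small multiple of $f$ belongs to the Barron class $\mathcal F_{a,C}$ used by Kim et al. (2022). Thus their Theorem 4.2 has no analogue, with any positive exponent, for a smooth tame class having fewer parameters than theirs. The same holds for their Theorem A.5 on linear classifiers, because $d_{\mathcal V_{sig}}$ equals the largest DP gap of a linear classifier.

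Tameness is essential even among natural classes. The functions $\cos(t^\top z)$ and $\sin(t^\top z)$, $t\in\mathbb R^m$, form a bounded smooth class with $m$ parameters. By Fourier inversion, its IPM controls $\mathcal F_{a,C}$ linearly.

## 5. Conclusion

Among smooth tame classes, the sigmoid class has the fewest parameters compatible with a power guarantee. No tame class has a better exponent. Its last parameter, the scale of the weights, can be saved only by giving up smoothness, and Theorem 4.1 gives the exact trade-off.

Our results concern exponents. The constants depend on the class, and we do not determine whether a larger architecture can gain a logarithmic factor. They also leave open the smallest tame class that controls only analytic prediction models, such as a Gaussian reproducing kernel Hilbert space.

## Appendix A. Theoretical proofs

Constants $c,C>0$ may change from line to line. They never depend on the frequency $n$ or on $\epsilon$. After a semialgebraic change of coordinates, we assume that $\Theta\subset I^D$ for some $D$.

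### A.1 A smooth formula for integrals of tame discriminators

An *$r$-map* is the restriction of a $C^r$ map on a whole Euclidean space whose derivatives of orders $0,\dots,r$ are bounded. We always fix such an extension. Products and compositions of $r$-maps are $r$-maps, and so are polynomials on bounded sets.

A *basic cell* is a product of copies of $I$ and $\{0\}$. A continuous map $\Phi$ from a basic cell in $\mathbb R^l$ to $\mathbb R^l$ is *cellular* if each $\Phi_i$ depends only on $x_1,\dots,x_i$ and is strictly increasing in $x_i$. In particular, cellular maps are injective.

**Parametrization theorem** (Binyamini and Novikov, 2021). *Let $X\subset I^l$ and $F:X\to\mathbb R^e$ be definable, with $F$ bounded, and let $r\ge1$. Then $X$ is the union of the images of finitely many definable cellular $r$-maps $\Phi$ on basic cells, for each of which $F\circ\Phi$ is an $r$-map.*

The original statement bounds derivatives on the cell only. Applying it with $r+1$ and using Whitney's extension theorem gives the form above.

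Let $(\mu_\theta)_{\theta\in\Theta}$ be finite signed measures on $\mathbb R^e$. An *$r$-chart* is a definable map $\vartheta:I^q\to\Theta$, with $q\le\dim\Theta$, such that
$$\int g\,d\mu_{\vartheta(u)}=\int_W a(u,w)\,g(\psi(u,w))\,dw\tag{A.1}$$
for all $u\in I^q$ and all bounded Borel $g$. Here $W$ is a finite disjoint union of unit cubes, and $a,\psi$ are $r$-maps of $(u,w)$ on each of them. A cube of dimension zero has mass one. The family is *$r$-regular* if the images of finitely many $r$-charts cover $\Theta$.

**Lemma A.1.** *For a tame class, the measures $v_\theta(z)\,dz$ on $\mathcal Z$ form an $r$-regular family for every $r\ge1$.*

*Proof.* We first note two operations that preserve $r$-regularity.

(i) If $A$ and $\Psi$ are $r$-maps, we may replace $\mu_\theta$ by the measure
$$g\mapsto\int\!\!\int_0^1A(y,t)\,g(\Psi(y,t))\,dt\,d\mu_\theta(y).$$
This follows by substitution in (A.1).

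(ii) A finite sum of $r$-regular families $\mu^j$ is $r$-regular. Indeed, partition $\Theta$ into finitely many definable sets $\Theta'$, each of which lies, for every $j$, in the image of one chart $\vartheta_j$ of $\mu^j$. Choose definable right inverses $u_j$ of $\vartheta_j$ on $\Theta'$. Apply the parametrization theorem to $\Theta'$ and $(u_j)_j$. The resulting maps $\vartheta$ are injective, so their domains have dimension at most $\dim\Theta$. Each $u_j\circ\vartheta$ is an $r$-map. Substituting it in the formula for $\mu^j$ and summing over $j$ gives (A.1).

We now prove the following claim by induction on $l$.

*Claim.* Let $X\subset\Theta\times I^l$ and $F:X\to\mathbb R^e$ be definable, with $F$ bounded. The images of Lebesgue measure on the fibers $X_\theta$ under $F(\theta,\cdot)$ form an $r$-regular family.

For $l=0$, the measure is $\delta_{F(\theta)}$ on $X$ and zero elsewhere. It suffices to parametrize $(X,F)$ and $\Theta\setminus X$.

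Let $l\ge1$, and parametrize $(X,F)$ to order $r+1$. The images may overlap, so remove from each image the preceding ones. By (ii), we may assume that $X$ is a definable subset of the image of one map
$$\Phi(u,w)=(\Phi'(u),\Phi''(u,w)),\qquad u\in\mathbb R^D,\ w\in\mathbb R^l.$$
We keep the $r$-map $\widetilde F=F\circ\Phi$ on its whole basic cell. If the $w$-factor of this cell is not $I^l$, all fibers are null and there is nothing to prove.

Otherwise, $\Phi''(u,\cdot)$ is injective and triangular. Its Jacobian determinant $J$ is nonnegative on the cell and is an $r$-map. Put $u(\theta)=(\Phi')^{-1}(\theta)$, and let
$$Y=\{(\theta,w):\theta\in\operatorname{im}\Phi',\ w\in I^l,\ \Phi(u(\theta),w)\in X\}.$$
A change of variables gives
$$\int_{X_\theta}g(F(\theta,x))\,dx=\int_{Y_\theta}J(u(\theta),w)\,g(\widetilde F(u(\theta),w))\,dw.$$

Decompose $Y$ into cells. Those that are graphs in the last variable contribute zero. By (ii), it suffices to treat one band
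$$\{(\theta,w',w_l):(\theta,w')\in Y',\ b_0(\theta,w')<w_l<b_1(\theta,w')\},$$
where $Y'\subset\Theta\times I^{l-1}$ and $0\le b_0<b_1\le1$. Apply the induction hypothesis to $Y'$ and the bounded definable map $(u(\theta),w',b_0,b_1)$. Then apply (i), with $y=(u,w',b_0,b_1)$ and
$$A=(b_1-b_0)\,J\big(u,w',b_0+t(b_1-b_0)\big),\qquad \Psi=\widetilde F\big(u,w',b_0+t(b_1-b_0)\big).$$
These are $r$-maps on the bounded set where they are needed. The result is exactly the integral over the band, which proves the claim.

Finally, apply the claim to $X=\Theta\times I^m$ and $F(\theta,z)=(z,v_\theta(z))$. Use (i) to weight by the last coordinate and project onto the others. ∎

### A.2 Proof of Theorem 4.2

Let $\Lambda_n=\{n,\dots,2n-1\}^m$. Let $E_n\subset L^2(I^m)$ be the real space with orthonormal basis
$$\sqrt2\cos(2\pi\lambda^\top z),\quad\sqrt2\sin(2\pi\lambda^\top z),\qquad\lambda\in\Lambda_n.$$
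Its dimension is $N=2n^m$. We regard its elements as periodic functions on $\mathbb R^m$. Bernstein's inequality gives
$$\|\partial^\kappa T\|_\infty\le(4\pi n)^{|\kappa|}\|T\|_\infty\qquad(T\in E_n).\tag{A.2}$$

For an $r$-chart from Lemma A.1, set
$$G_T(u)=\int_W a(u,w)\,(\chi T)(\psi(u,w))\,dw,\qquad u\in\mathbb R^q.$$
For $u\in I^q$, this equals $\int v_{\vartheta(u)}\chi T$. Differentiating under the integral gives
$$\|\nabla G_T\|_\infty\le Cn\|T\|_\infty.\tag{A.3}$$

The first lemma bounds the cost of hiding a perturbation from a cube of parameters. It is important that $K$ does not depend on the cube.

**Lemma A.2.** *Consider an $r$-chart with $q\le m$ and $r\ge m+2$. There is a constant $K$, depending only on the chart, with the following property. For every axis-parallel cube $Q\subset\mathbb R^q$ of side $\ell$ and every $n$, there is a subspace $H_Q\subset E_n$ of codimension at most $(K\ell n+1)^q$ such that*
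$$\sup_{u\in Q}|G_T(u)|\le C_Q\,n^{2m+1-r}\|T\|_\infty\qquad(T\in H_Q).$$

*Proof.* If $q=0$, impose the single condition $G_T=0$.

Otherwise, let $L\ge1$ bound the derivatives up to order $r$ of all components of $\psi$. Choose a smooth function $\eta$ that equals one on $Q$ and is supported inside the concentric cube of side $2\ell$. Expand $\eta G_T$ in a Fourier series on that cube, with coefficients $c_\xi(T)$ indexed by $\xi\in(2\ell)^{-1}\mathbb Z^q$. Define
$$H_Q=\{T\in E_n:c_\xi(T)=0\text{ whenever }|\xi|_\infty\le4mLn\}.$$
Since $c_{-\xi}=\overline{c_\xi}$, these are at most $(16mL\ell n+1)^q$ real conditions. Take $K=16mL$.

Now let $|\xi_i|=|\xi|_\infty>4mLn$. We have
$$c_\xi(T)=(2\ell)^{-q}\sum_{\lambda\in\pm\Lambda_n}\widehat T(\lambda)\int_W\int\eta\,a\,(\chi\circ\psi)\,e^{2\pi \mathrm i|\xi|_\infty S}\,du\,dw,
\qquad S=\frac{\lambda^\top\psi-\xi^\top u}{|\xi|_\infty}.$$
Since $|\lambda|_1\le2mn$, we have $|\partial_{u_i}S|\ge1/2$, and the $u$-derivatives of $S$ of orders $1,\dots,r$ are bounded by $3/2$. The amplitude is compactly supported in $u$, with $C^r$ norm bounded independently of $n,\lambda,\xi,w$.

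Integrating by parts $r-1$ times in $u_i$ therefore gives
$$|c_\xi(T)|\le C_Q|\xi|_\infty^{1-r}\sum_\lambda|\widehat T(\lambda)|\le C_Q|\xi|_\infty^{1-r}\,n^m\|T\|_\infty.$$
As $r-1>q$, the sum of $|\xi|_\infty^{1-r}$ over these frequencies is at most $C_Qn^{q+1-r}$. Summing the Fourier series proves the lemma. ∎

Fix a closed axis-parallel cube $\mathcal K\subset\mathcal Z$ whose interior contains the support of $\chi$. For a finite integer $k$, put
$$M_k(\theta)=\max_{0\le j\le k}\ \sup|\partial_1^jv_\theta|,$$
where each supremum runs over the points of $\mathcal K$ at which the derivative exists. For a class of order $k$, the function $M_k$ is finite and definable. It is bounded if $k=0$ or if the order is uniform.

**Lemma A.3.** *Let $\mathcal V$ be tame of finite order $k$, and let $\Pi_n$ be the orthogonal projection onto $E_n$. For every $M$ there is $C_M$ such that $M_k(\theta)\le M$ implies*
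$$\|\Pi_n(\chi v_\theta)\|_2^2\le C_M\,n^{-2k-1}.$$

*Proof.* Restrict $\partial_1^jv_\theta$, $j\le k$, to a segment of $\mathcal K$ parallel to the first axis. By the monotonicity theorem and uniform finiteness, after removing finitely many points it has a bounded number of monotone pieces. The bound does not depend on $\theta$ or on the segment. Its essential variation is thus at most $CM$.

By Leibniz's rule, the weak derivative $g=\partial_1^k(\chi v_\theta)$ is bounded by $C_M$ and has variation at most $C_M$ on these segments. Extending it periodically, we obtain
$$\|g(\cdot+he_1)-g\|_2^2\le2\|g\|_\infty\|g(\cdot+he_1)-g\|_1\le C_Mh.$$
Take $h=1/(4n)$. For $\lambda\in\pm\Lambda_n$ we have $|e^{2\pi \mathrm i\lambda_1h}-1|^2\ge2$. Parseval's identity now gives
$$2(2\pi n)^{2k}\sum_{\lambda\in\pm\Lambda_n}|\widehat{\chi v_\theta}(\lambda)|^2\le C_M/n,$$
which is the claim. ∎

**Lemma A.4.** *Under the assumptions of Theorem 4.2, for every sufficiently large $n$ there is $T\in E_n$ with*
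$$\|T\|_\infty\le1,\qquad\int\chi T=0,\qquad\int\chi T^2\ge\frac c{\log n},\qquad\sup_{\theta\in\Theta}\Big|\int v_\theta\chi T\Big|\le Cn^{-\gamma}.$$

*Proof.* Fix an integer $r\ge\gamma+2m+2$ and a finite cover of $\Theta$ by $r$-charts. Put $\delta=1/(2\|\chi\|_\infty)$.

*Step 1: splitting the parameters.* We cover the domain of each chart by a *good set* and finitely many *exceptional cubes*, all independent of $n$. On the good sets, $M_{k'}\circ\vartheta$ will be bounded for a finite integer $k'\le k$ satisfying $\gamma\le\frac{m+1}2+k'$.

In case (b), take $k'=k$. In case (a) with $p>m$, take $k'=0$. In both situations every point is good and no cubes are needed.

It remains to treat case (a) with $p\le m$. For a chart with $q<m$, declare its whole domain an exceptional cube. Charts with $q=m$ occur only if $p=m$. In that case a suitable $k'$ exists by the definition of $\gamma^*$, even when $k=\infty$.

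On such a chart, the finite definable function $M_{k'}\circ\vartheta$ is continuous outside a definable set of dimension less than $m$. The closure of this set, together with $\partial I^m$, is compact and null. It can thus be covered by finitely many open cubes of arbitrarily small total volume. Let $K$ be the largest of the constants in Lemma A.2, and choose the cubes so that, summing over all charts with $q=m$,
$$\sum_Q(K\ell_Q)^m\le\delta.$$
The rest of $[0,1]^m$ is the good set. It is compact and $M_{k'}\circ\vartheta$ is continuous on it, hence bounded.

*Step 2: hiding from the exceptional cubes.* Let $H\subset E_n$ be the intersection of all the spaces $H_Q$ with $\{T:\int\chi T=0\}$. For large $n$,
$$\operatorname{codim}H\le\delta n^m+O(n^{m-1})\le\delta N.$$
By Lemma A.2 and the choice of $r$, every $T\in H$ satisfies
$$|G_T(u)|\le Cn^{-\gamma}\|T\|_\infty\quad\text{on all exceptional cubes.}\tag{A.4}$$

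*Step 3: a random element of $H$.* Let $(h_i)$ be an orthonormal basis of $H$, and let
$$U=N^{-1/2}\sum_i\zeta_ih_i,$$
where the $\zeta_i$ are independent standard normal variables. The squares of any orthonormal basis of $E_n$ sum to $N$ at every point. Therefore $\mathbb EU(z)^2\le1$ for every $z$, while $\int_{I^m}(1-\mathbb EU^2)\le\delta$.

For $Y=\int\chi U^2$, it follows that
$$\mathbb EY\ge1-\delta\|\chi\|_\infty=\tfrac12,\qquad\mathbb EY^2\le\int\chi\,\mathbb EU^4\le3.$$
The Paley–Zygmund inequality gives $\Pr(Y\ge1/4)\ge1/48$.

By (A.2), $\|U\|_\infty$ is at most twice the maximum of $|U|$ on a grid of $O(n^m)$ points. Gaussian tails and a union bound give
$$\|U\|_\infty\le C_0\sqrt{\log n}\quad\text{with probability }1-o(1).\tag{A.5}$$

For a good point $u$, the variable $G_U(u)$ is centered Gaussian. By Lemma A.3, its variance is at most
$$N^{-1}\|\Pi_n(\chi v_{\vartheta(u)})\|_2^2\le Cn^{-m-2k'-1}\le Cn^{-2\gamma}.$$
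Each good set contains an $n^{-\gamma-1}$-net of itself whose size is polynomial in $n$. With probability $1-o(1)$, we have
$$|G_U|\le Cn^{-\gamma}\sqrt{\log n}$$
on all these nets. On the event (A.5), this bound extends to the good sets by (A.3), and it holds on the exceptional cubes by (A.4).

For large $n$, these events and $\{Y\ge1/4\}$ occur together with positive probability. Choose such a realization and put $T=U/(C_0\sqrt{\log n})$. ∎

**Proof of Theorem 4.2.** Take $T$ from Lemma A.4. By (A.2) and interpolation between integer orders, $\|\chi T\|_{H^\beta}\le Cn^\beta$, and the Hölder norm of $T$ of order $s$ is at most $Cn^s$.

Consequently, for small constants $c_0,c_1>0$, the functions $\chi(1\pm c_0n^{-\beta}T)$ are densities of measures $\mathbb P_0,\mathbb P_1\in\mathcal P_\beta$, and $f=c_1n^{-s}T$ belongs to $\mathcal F_s$. They satisfy
$$d_{\mathcal V}(\mathbb P_0,\mathbb P_1)\le Cn^{-\gamma-\beta},\qquad DP(f)=2c_0c_1n^{-s-\beta}\int\chi T^2\ge\frac{c\,n^{-s-\beta}}{\log n}.$$
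Choosing $n=\lceil(C/\epsilon)^{1/(\gamma+\beta)}\rceil$ gives the second term of the maximum. For the first term, fix $n$ and $T$, and take $c_0$ proportional to $\epsilon$. ∎

### A.3 Proofs of Proposition 4.3 and Theorem 4.1

**Proof of Proposition 4.3.** Take $\sigma$ to be increasing; the opposite convention gives the same class. As $A\to\infty$, $\sigma(At-\sqrt A)\to\mathbb I(t>0)$ for every $t$. Dominated convergence gives $d_{\mathcal V_0}\le d_{\mathcal V_{sig}}$. The reverse inequality follows from $\sigma(t)=\int_0^1\mathbb I(\sigma(t)>y)\,dy$.

Let $\nu=\mathbb P_0-\mathbb P_1$, and suppose that $d_{\mathcal V_k}(\mathbb P_0,\mathbb P_1)\le\epsilon$. Fix a smooth cutoff $\eta$ equal to one on $[-\sqrt m,\sqrt m]$ and supported in $(-\sqrt m-1,\sqrt m+1)$. For a Schwartz function $\varphi$, Taylor's formula gives
$$\varphi(t)=\frac1{k!}\int(\eta\varphi)^{(k+1)}(b)\,(t-b)_+^k\,db\qquad(|t|\le\sqrt m).$$
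Hence $|\int\varphi(\omega^\top z)\,d\nu|\le C\epsilon\|\varphi\|_{H^{k+1}(\mathbb R)}$ for every unit vector $\omega$. By duality,
$$\int_{\mathbb R}|\widehat\nu(t\omega)|^2(1+t^2)^{-k-1}\,dt\le C\epsilon^2.$$
Integrate over $\omega$ and use $|t|^{m-1}(1+t^2)^{-\gamma}\le(1+t^2)^{-k-1}$. This yields $\|\nu\|_{H^{-\gamma}}\le C\epsilon$.

Extend $f\in\mathcal F_s$ to $\mathbb R^m$ with support in a fixed compact set and with comparable norm. For $s=0$, extend it by zero. Its Littlewood–Paley pieces satisfy
$$\|f_j\|_\infty+\|f_j\|_2\le C2^{-js},\qquad j\ge0.$$
The bound on $\nu$ gives $|\int f_j\,d\nu|\le C\epsilon2^{j(\gamma-s)}$.

We also have $|\int f_j\,d\nu|\le C2^{-j(s+\beta)}$. For $\beta>0$ this follows from $\|\nu\|_{H^\beta}\le2B$, and for $\beta=0$ from $|\nu|(\mathcal Z)\le2$. Thus
$$DP(f)\le C\sum_{j\ge0}\min\{\epsilon2^{j(\gamma-s)},\,2^{-j(s+\beta)}\}.$$
Splitting the sum at $2^j=\epsilon^{-1/(\gamma+\beta)}$ gives the three bounds. ∎

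**Proof of Theorem 4.1.** The function $\gamma^*(p,k)$ is nonincreasing in $p$. Theorem 4.2 therefore gives the upper bound on $\alpha(\mathcal V)$: take $\gamma=\gamma^*(p,k)$ if this is finite, and let $\gamma\to\infty$ otherwise. Proposition 4.3 shows that the stated classes attain the bound whenever it is positive. ∎

### A.4 Proof of Theorem 4.4

Here Lemma A.4 holds for every finite $\gamma>0$. Apply it with $\gamma=j^2+1$, for $j=1,2,\dots$. Choosing the frequencies large enough, we obtain $n_j\ge2$ with $n_{j+1}\ge4n_j$, and $T_j\in E_{n_j}$ such that
$$\|T_j\|_\infty\le1,\qquad\int\chi T_j=0,\qquad\int\chi T_j^2\ge n_j^{-1},\qquad\sup_\theta\Big|\int v_\theta\chi T_j\Big|\le n_j^{-j^2}.$$
Let $\mathbb P_0^j,\mathbb P_1^j$ have densities $\chi(1\pm n_j^{-j}T_j)$. By (A.2), these converge to $\chi$ with all derivatives. Moreover,
$$d_{\mathcal V}(\mathbb P_0^j,\mathbb P_1^j)\le n_j^{-j^2}.$$

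Choose signs $e_j\in\{-1,1\}$ successively so that
$$\Big|\int\Big(\sum_{i\le j}e_in_i^{-i}T_i\Big)\chi T_j\Big|\ge n_j^{-j-1}.$$
This is possible because the term $i=j$ has at least this size, and its sign can be matched to the sum of the earlier terms.

Let $f$ be $\sum_ie_in_i^{-i}T_i$ multiplied by a cutoff in $C_c^\infty(\mathcal Z)$ that equals one on the support of $\chi$. By (A.2), $f\in C_c^\infty(\mathcal Z)$. The terms $i>j$ change the last integral by at most $\sum_{i>j}n_i^{-i}\le\frac12n_j^{-j-1}$. Therefore
$$\Big|\int f\,d(\mathbb P_0^j-\mathbb P_1^j)\Big|\ge n_j^{-2j-1}.$$

The first ratio in the theorem is at most $n_j^{2j+1-\alpha j^2}$, which tends to zero. Finally, Proposition 4.3 with $k=0$, $\beta=0$ and $s>(m+1)/2$ gives $DP(f)\le C_f\,d_{\mathcal V_{sig}}$. The second ratio therefore tends to zero as well. ∎
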